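# Beyond Small Perturbations: Optimal Exploration for Performative Prediction with Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction with corruptions, the clean data react to the deployed model while the outliers do not. A learner can tell them apart by moving its model, but it pays for every deployment away from the performatively stable point. We ask how much it must pay and how it should move. We answer both questions for location families with $k>1$ moments, an unknown response matrix of rank $r$, and any corruption level below one. We determine the minimax regret up to constant factors, jointly in the horizon $T$ and the radius of the model set. Bounded exploration has regret $\Theta(T^{(k+1)/(2k)})$ in every rank. In rank one, this cannot be improved. In rank two, mixing many length scales gains a power of $\log T$. From rank three on, rare random jumps of polynomial length gain a power of $T$, and such distant deployments are necessary. The optimal regret is $\Theta(\sqrt T)$ exactly when $4/k+2/r<1$.

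## 1 INTRODUCTION

A deployed predictor often changes the data on which it is later trained. Performative prediction [Perdomo et al., 2020] describes this by a map $\mathcal D(x)$ from models to distributions, and looks for a *stable point* $\bar x$, which is optimal for the distribution it induces. Shan et al. [2023] added corruptions: after deploying $x$, the learner samples from $(1-\epsilon)\mathcal D(x)+\epsilon\mathcal Q$ with $\mathcal Q$ arbitrary. For small $\epsilon$, their algorithm reaches a neighborhood of $\bar x$ of constant radius.

Their model has an asymmetry that their algorithm does not use: $\mathcal Q$ does not depend on $x$. Drivers respond to a traffic forecast, but faulty GPS receivers do not. So the difference between the data distributions under two models is free of corruptions. This information has a price, since a learner that stays at $\bar x$ never obtains it. We therefore ask:

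> *What is the least total distance $\sum_{t\le T}\|x_t-\bar x\|^2$ at which corruptions can be overcome, and where should the models $x_t$ be placed?*

In linear dynamic pricing and linear control, bounded perturbations are an optimal way to explore [Keskin and Zeevi, 2014, Simchowitz and Foster, 2020]. Here they are optimal only in rank one. We consider location families, in which a clean sample is $\xi+Ax$. The distribution maps in both experiments of Shan et al. have this form. Table 1 gives the answer when $\xi$ has $k$ moments and $A$ has rank $r$.

**Table 1.** Minimax regret, up to constant factors, for every corruption level $\epsilon\in(0,1)$.

| Radius of the model set | Rank and tails | Regret |
|---|---|---|
| between $1$ and $T^{1/(4k)}$ | any $r\ge1$ | $T^{\frac{k+1}{2k}}$ |
| $\infty$ | $r=1$ | $T^{\frac{k+1}{2k}}$ |
| $\infty$ | $r=2$ | $T^{\frac{k+1}{2k}}(\log T)^{-\frac{k-1}{2k}}$ |
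| $\infty$ | $r\ge3$ and $\frac4k+\frac2r>1$ | $T^{1-\frac{2r(k-1)}{k(3r+2)}}$ |
| $\infty$ | $\frac4k+\frac2r=1$ | $\sqrt{T\log T}$ |
| $\infty$ | $\frac4k+\frac2r<1$ | $\sqrt T$ |

We also determine the regret at every intermediate radius, and hence how far an optimal learner must go. The upper bounds allow an unknown $A$, general smooth and strongly convex losses, and corruptions that adapt to the past. The lower bounds already hold for mean estimation with known $A$, known $\epsilon$ and fixed $\mathcal Q$.

The main idea is that a long random jump *dodges* the outliers. A jump of length $h$ costs $h^2$, but it can land anywhere in a region of volume $h^r$, over which the corruptions must spread their mass. Long jumps thus win when $r>2$. Our algorithm chooses a jump length separately for each scale of the tail of $\xi$. Our lower bound builds an outlier density against which no jump length does better.

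Section 2 reviews related work and Section 3 sets up the problem. Section 4 contains the algorithm and the two bounds, Section 5 draws consequences, and Section 6 concludes. Proofs are in the appendices.

## 2 RELATED WORK

**Performative prediction.** Without corruptions, stochastic gradient methods reach squared error $O(1/t)$ [Mendler-Dünner et al., 2020, Drusvyatskiy and Xiao, 2022]. Location families were studied by Miller et al. [2021], and their regret by Jagadeesan et al. [2022]. The closest work is that of Shan et al. [2023]. It covers all Lipschitz distribution maps with weak enough feedback, requires $\epsilon=O(1/\log d)$, and leaves a constant error, so it gives only a linear regret bound. Pollatos et al. [2025] obtain an error of order $\sqrt\epsilon$ in performative reinforcement learning. Lee and Zrnic [2026] study regret for a mixture of a performative and an exogenous component. Their target is the stable point of the mixture, so the components need not be separated.

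**Learning in the presence of corruptions.** For a single contaminated distribution, moving mass between the clean and corrupted components rules out consistency [Chen et al., 2018]. Our lower bound starts from this device. Consistency can be restored by restricting the outliers, for example to mean shifts [Kotekal and Gao, 2024, Diakonikolas et al., 2026]. We leave their distribution arbitrary.

Cancelling a disturbance by varying one's own action is an old idea, and we claim no novelty for it. It appears in stochastic approximation [Granichin, 2002], in semiparametric bandits [Krishnamurthy et al., 2018], and in infrared astronomy, where images are rebuilt from shifted differences [Bertero et al., 2000]. Our contribution is the optimal cost and geometry of this cancellation.

**Exploration and other tools.** Lower bounds based on an uninformative optimal action come from dynamic pricing [Broder and Rusmevichientong, 2012]. We also use truncation of heavy tails [Bubeck et al., 2013], randomized multilevel estimation [Rhee and Glynn, 2015], and recovery of a shift from a ratio of Fourier measurements, in the spirit of Roy and Kailath [1989].

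## 3 PROBLEM FORMULATION

**Environment model.** Data lie in $\mathbb R^m$. Models lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|\le\Lambda\}$, where $\Lambda\in[1,\infty]$. In round $t$, the environment first chooses a level $\epsilon_t\in[0,\epsilon]$ and a distribution $\mathcal Q_t$, where $\epsilon<1$. Both may depend on everything that happened in earlier rounds. The learner then chooses $x_t$, possibly with fresh randomness, and observes one sample $z_t\sim\mathcal P_t(x_t)$, where
$$\mathcal P_t(x)=(1-\epsilon_t)\mathcal D(x)+\epsilon_t\mathcal Q_t .$$
Shan et al. [2023] take $(\epsilon_t,\mathcal Q_t)$ constant. A batch of samples corresponds to repeating a deployment.

We keep their conditions on the loss $\ell(z;x)$, defined on $\mathbb R^m\times\mathbb R^d$. Gradients are taken in $x$.

**Assumption 1 (Loss).** The loss is $L$-smooth and $\alpha$-strongly convex in $x$, and $\nabla\ell(z;x)$ is $\beta$-Lipschitz in $z$.

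**Assumption 2 (Location family).** $\mathcal D(x)$ is the law of $\xi+Ax$, where $\mathbb E\|\xi\|^k\le\sigma^k$ for some $k>1$ and $\sigma>0$.

**Assumption 3 (Response).** $A$ belongs to the set $\mathcal A$ of matrices with operator norm at most $\gamma$ and $r$-th singular value at least $s>0$. Moreover, $\widehat\alpha=\alpha-\beta\gamma>0$.

The learner knows $\ell$, $T$, $\Lambda$ and the parameters $k,\sigma,r,s,\gamma,\epsilon$. It does not know $A$, the law of $\xi$, or $(\epsilon_t,\mathcal Q_t)$.

**Algorithmic measure.** Let $f_y(x)=\mathbb E_{z\sim\mathcal D(y)}[\ell(z;x)-\ell(z;0)]$. The stable point is the unique $\bar x$ that minimizes $f_{\bar x}$ over $\mathcal X$. We write $F(x)=\mathbb E\nabla\ell(\xi+Ax;x)$.

**Definition 1 (Regret).** $R_T=\mathbb E\sum_{t=1}^T\|x_t-\bar x\|^2$.

**Remark 1.** If $\bar x$ is interior, $R_T$ is equivalent up to constants to the excess loss $\mathbb E\sum_t[f_{\bar x}(x_t)-f_{\bar x}(\bar x)]$. Our basic example is *mean estimation*, where $m=d$, $\ell(z;x)=\frac12\|z-x\|^2$ and $\gamma<1$. There $\bar x=(I-A)^{-1}\mathbb E\xi$ whenever this point lies in $\mathcal X$. For $k\ge2$, the excess performative risk of $x$ is then $\frac12\|(I-A)(x-\bar x)\|^2$, so $R_T$ is also equivalent to performative regret.

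**Notation.** Positive constants $c,C,T_0$, and those hidden in $\asymp$, $O$ and $\Omega$, may depend on $\ell$, the dimensions and the known parameters listed above. They never depend on $T$, $\Lambda$ or the unknown instance.

## 4 ALGORITHM AND REGRET GUARANTEES

We first show how to cancel and dodge the corruptions. We then build a gradient estimator, and finally state the matching bounds.

### 4.1 Challenge and Dodging Lemma

Subtracting two observed distributions removes $\mathcal Q_t$, but leaves a difference of clean distributions. Summing along a ray undoes this difference.

**Lemma 1 (Cancellation).** *Let $g$ be bounded and measurable with bounded support. Let $y\ne0$ and $\Phi(z)=\sum_{l\ge1}g(z-ly)$. For $u\in\mathcal X$ and $e=Au-y$,*
$$\mathbb E_{\mathcal P_t(u)}\Phi-\mathbb E_{\mathcal P_t(0)}\Phi=(1-\epsilon_t)\,\mathbb E\big[g(\xi+e)+\Phi(\xi+e)-\Phi(\xi)\big].$$

For $y=Au$, the right side is $(1-\epsilon_t)\mathbb Eg(\xi)$. The corruptions then cause no bias, and the challenge is their variance. We reduce it by randomizing $y$.

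Fix an estimate $\widehat A\in\mathcal A$, with leading singular triples $\widehat A\mathbf v_i=\widehat s_i\mathbf a_i$ for $i\le r$. A **probe of length $h$** is the pair
$$u=\sum_{i\le r}\frac{\upsilon_i}{\widehat s_i}\mathbf v_i,\qquad y=\widehat Au=\sum_{i\le r}\upsilon_i\mathbf a_i,\qquad \upsilon\sim\mathrm{Unif}([h,2h]^r).$$
With $h_0=\min\{1,s/(2\sqrt r)\}$, we have $\|u\|\le h/h_0$ and $\|y\|\ge h$. Put $\tau_j=2^j$. We say that a point $z$ is *hit at scale $j$* if $\|z-ly\|\le3\tau_j$ for some integer $l\ge1$. Let $a_{j,h}(z)$ be the probability of this event.

**Lemma 2 (Dodging).** *Let $r\ge2$. There are functions $B_h\ge0$ such that, for all $z$ and all $h\ge6\tau_j$,*
$$a_{j,h}(z)\le(6\tau_j/h)^rB_h(z).$$
*Moreover, $\sum_{h\in\mathcal H}B_h(z)\le5$ for every set $\mathcal H$ of lengths whose consecutive ratios are at least $2$.*

The second statement says that one outlier cannot obstruct many lengths at once. It is needed for the sharp logarithms in Table 1.

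Informally, the part of the gradient that comes from $\|\xi\|\approx\tau_j$ has size $\tau_j$ and probability at most about $\tau_j^{-k}$. If $h\le\tau_j$, an outlier can meet $\tau_j/h$ terms of $\Phi$, so variance times cost is about $\tau_j^4$. If $h=\lambda\tau_j$ with $\lambda\gg1$, Lemma 2 lowers this product to $\tau_j^4/\lambda^{r-2}$. The gain stops at the boundary of $\mathcal X$, or at $\lambda^r=\tau_j^k$, where outliers are hit as rarely as clean tail points occur. This motivates the definitions
$$\lambda_j=\max\Big\{1,\min\Big\{\frac\Lambda{\tau_j},\,\tau_j^{k/r}\Big\}\Big\},\qquad \nu_j=\frac{\tau_j^4}{G(\lambda_j)},\qquad G(\lambda)=\begin{cases}1,&r=1,\\1+\log\lambda,&r=2,\\\lambda^{r-2},&r\ge3.\end{cases}$$
For $T\ge2^{4k}$, let $J\ge1$ be the largest integer with $\tau_J^{4k-4}\sum_{j=1}^J\nu_j\le T$. Set
$$\tau=\tau_J,\qquad V=\sum_{j=1}^J\nu_j,\qquad \mathfrak R(T,\Lambda)=T\tau^{2-2k}.\tag{1}$$
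We will show that $\mathfrak R(T,\Lambda)$ is the minimax regret up to constants.

### 4.2 Multiscale Gradient Estimator

The matrix $A$ can be learned at the parametric rate from bounded deployments.

**Lemma 3 (Response estimation).** *There is a procedure that uses $n$ rounds, deploys only in the unit ball, and returns $\widehat A\in\mathcal A$ such that $\Pr(\|\widehat A-A\|>a)\le Ce^{-cna^2}$ for all $a>0$.*

To split the gradient into scales, let $\chi_0=0$ and $\chi_j(v)=\min\{1,(2-\|v\|/\tau_j)_+\}$ for $j\ge1$. For a model $w$, define
$$g_j(v)=\big(\chi_j(v)-\chi_{j-1}(v)\big)\,\nabla\ell(v+\widehat Aw;w).$$
Each scale $j\le J$ receives a set $\mathcal H_j$ of lengths.

- If $r=1$ or $\lambda_j<6/h_0$, the scale is *short*, and $\mathcal H_j=\{h_0\}$.
- Otherwise, if $r=2$, then $\mathcal H_j$ consists of the numbers $2^{-i}h_0\lambda_j\tau_j$, for integers $i\ge0$, that are at least $6\tau_j$.
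- Otherwise, $\mathcal H_j=\{h_0\lambda_j\tau_j\}$.

Scale $j$ gets a share $\rho_j$ of the exploration budget, and expensive probes are used rarely:
$$\rho_j=\frac13\Big(\frac{\nu_j}V+2^{j-J}\Big),\qquad \pi_{j,h}=\frac{\rho_j}{|\mathcal H_j|}\cdot\frac{h_0^2}{h^2}\quad(h\in\mathcal H_j).$$
Note that $\sum_{j,h}\pi_{j,h}\le\sum_j\rho_j\le1$.

> **Algorithm 1: GRADIENTPROBE** (one round)
>
> **Input:** model $w$, matrix $\widehat A$.
> 1. Select $(j,h)$ with probability $\pi_{j,h}$. With the remaining probability, deploy $0$ and return $0$.
> 2. Draw a probe $(u,y)$ of length $h$ and a fair bit $b\in\{0,1\}$.
> 3. Deploy $bu$ and observe $z$.
> 4. Return $\displaystyle\widetilde g=\frac{2(2b-1)}{|\mathcal H_j|\,\pi_{j,h}}\sum_{l\ge1}g_j(z-ly)$.

Let $\bar h$ be the largest length in $\bigcup_j\mathcal H_j$. Let $D=(\|\nabla\ell(0;0)\|+\beta\sigma)/\widehat\alpha$ and $\mathcal W=\{w\in\mathcal X:\|w\|\le D\}$.

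**Lemma 4 (Gradient estimation).** *Condition on the past. Algorithm 1 deploys a model $x_t\in\mathcal X$ with $\mathbb E\|x_t\|^2\le1$. If $w\in\mathcal W$ and $\delta:=\|\widehat A-A\|\le h_0/\bar h$, then*
$$\mathbb E\|\widetilde g\|^2\le CV,\qquad\big\|\mathbb E\widetilde g-(1-\epsilon_t)F(w)\big\|\le C\big(\delta\sqrt V+\tau^{1-k}\big).$$

The unknown factor $1-\epsilon_t$ is common to all scales. It only rescales the step size, so we never estimate it.

### 4.3 Overall Algorithm

> **Algorithm 2: Jump-and-Commit**
>
> **Input:** horizon $T$. Set $n=\lceil V\tau^{2k-2}\rceil$, $\alpha'=(1-\epsilon)\widehat\alpha$ and $w_1=0$.
> 1. Use $n$ rounds to compute $\widehat A$ by Lemma 3.
> 2. For $i=1,\dots,n$, let $\widetilde g_i=\text{GRADIENTPROBE}(w_i,\widehat A)$, and let $w_{i+1}$ be the projection of $w_i-\frac2{\alpha'(i+1)}\widetilde g_i$ onto $\mathcal W$.
> 3. Deploy $w_{n+1}$ in all remaining rounds.

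**Theorem 5 (Upper bound).** *Under Assumptions 1–3, for every $\epsilon<1$, $\Lambda\in[1,\infty]$ and $T\ge T_0$, Algorithm 2 has $R_T\le C\,\mathfrak R(T,\Lambda)$.*

**Theorem 6 (Lower bound).** *Consider mean estimation with $\epsilon\in(0,1)$ and any known $A\in\mathcal A$ of rank exactly $r$. For every $\Lambda\in[1,\infty]$, $T\ge T_0$ and every learner, there are a law of $\xi$ satisfying Assumption 2 and a fixed $\mathcal Q$ such that, with $(\epsilon_t,\mathcal Q_t)\equiv(\epsilon,\mathcal Q)$,*
$$R_T\ge c\,\mathfrak R(T,\Lambda).$$

## 5 DISCUSSIONS

**Regret rate.** Solving (1) gives explicit rates.

**Corollary 7.** *The order of $\mathfrak R(T,\Lambda)$ is as stated in Table 1. For $r\ge3$, uniformly in $\Lambda\in[1,\infty)$,*
$$\mathfrak R(T,\Lambda)\asymp\mathfrak R(T,\infty)+\min\Big\{T^{\frac{k+1}{2k}},\ T\big(T\Lambda^{r-2}\big)^{-\frac{2k-2}{4k+r-2}}\Big\}.$$
*In particular, for $r\ge3$, the unconstrained rate is attainable if and only if $\Lambda=\Omega(\Lambda^*)$, where*
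$$\Lambda^*=T^{\frac{r+k}{k(3r+2)}}\ \text{ if }\ \tfrac4k+\tfrac2r>1,\qquad\Lambda^*=T^{\frac{r+2}{(r-2)(4k-4)}}\ \text{ if }\ \tfrac4k+\tfrac2r<1.$$

**Necessity of long jumps.** The stable points in our lower bound lie in the unit ball. So for $r\ge3$, an optimal learner must sometimes deploy models that it knows to be polynomially far from the solution. For example, the mean estimation experiment of Shan et al. [2023] has $r=20$, and their theory assumes four moments. For these values, bounded exploration has minimax regret of order $T^{5/8}$. The optimum is $T^{16/31}$, and it requires deployments at distance of order $T^{3/31}$.

**Comparison to the uncorrupted setting.** On clean data with $k\ge2$, stochastic gradient descent has regret $O(\log T)$. A learner that keeps this guarantee has nearly linear regret under corruptions.

**Proposition 8.** *In mean estimation with $\epsilon>0$, suppose that a learner has $R_T\le S$ on every uncorrupted instance, where $S\ge1$. Then $R_T\ge cT/S^2-S$ on some instance with constant $(\epsilon_t,\mathcal Q_t)$.*

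**Role of the assumptions.** The proof of Proposition 8 also shows that linear regret is unavoidable if $A=0$, or if $\mathcal Q_t$ may depend on $x_t$. The class studied by Shan et al. contains $A=0$, so our result is consistent with an error floor over that class. By contrast, Theorems 5 and 6 show that letting the corruptions adapt to the entire past changes the regret by at most a constant factor.

**Efficiency.** The indices $l$ that can contribute in Algorithm 1 form an interval, found by solving a quadratic inequality. A round needs $O(\tau)$ gradient evaluations on a short scale, and at most one otherwise.

## 6 CONCLUSION

We determined the minimax regret of performative prediction with non-reacting corruptions in location families, for every rank, moment order and exploration radius. Rank two is critical. Below it, bounded perturbations are optimal, and above it, the learner gains polynomially from rare long jumps.

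The results are theoretical, and we have not optimized the dependence on the dimensions, $\epsilon$ or $s$. Adapting to unknown $k$ and $r$ remains open. Long jumps also rely on the response being linear far from the stable point. It would be useful to know what replaces the rank for nonlinear responses.

## References

M. Bertero, P. Boccacci, and M. Robberto. Wide-field imaging at mid-infrared wavelengths: Reconstruction of chopped and nodded data. *Publications of the Astronomical Society of the Pacific*, 112, 2000.

J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4), 2012.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11), 2013.

M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46(5), 2018.

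I. Diakonikolas, G. Iakovidis, D. M. Kane, and S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.

D. Drusvyatskiy and L. Xiao. Stochastic optimization with decision-dependent distributions. *Mathematics of Operations Research*, 2022.

O. N. Granichin. Randomized algorithms for stochastic approximation under arbitrary disturbances. *Automation and Remote Control*, 63(2):209–219, 2002.

M. Jagadeesan, T. Zrnic, and C. Mendler-Dünner. Regret minimization with performative feedback. In *ICML*, 2022.

N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62(5), 2014.

S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. In *ICML*, 2018.

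J. Lee and T. Zrnic. Partially performative prediction. arXiv:2606.07890, 2026.

C. Mendler-Dünner, J. Perdomo, T. Zrnic, and M. Hardt. Stochastic optimization for performative prediction. In *NeurIPS*, 2020.

J. Miller, J. Perdomo, and T. Zrnic. Outside the echo chamber: Optimizing the performative risk. In *ICML*, 2021.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

V. Pollatos, D. Mandal, and G. Radanovic. On corruption-robustness in performative reinforcement learning. arXiv:2505.05609, 2025.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

R. Roy and T. Kailath. ESPRIT: Estimation of signal parameters via rotational invariance techniques. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37(7), 1989.

J.-W. Shan, P. Zhao, and Z.-H. Zhou. Beyond performative prediction: Open-environment learning with presence of corruptions. In *AISTATS*, 2023.

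M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. In *ICML*, 2020.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Useful Lemmas

**Lemma 9.** *The stable point exists, is unique, and lies in $\mathcal W$. For all $x\in\mathcal X$, $\langle F(x),x-\bar x\rangle\ge\widehat\alpha\|x-\bar x\|^2$.*

*Proof.* By Assumptions 1 and 3, $F$ is Lipschitz and $\langle F(x)-F(x'),x-x'\rangle\ge(\alpha-\beta\gamma)\|x-x'\|^2$. A projected step along $-F$ with a small step size is therefore a contraction. Its fixed point is the unique solution of $\langle F(\bar x),x-\bar x\rangle\ge0$ for all $x\in\mathcal X$, which is the condition for stability. Adding the two inequalities proves the last claim. Taking $x=0$ gives $\|\bar x\|\le\|F(0)\|/\widehat\alpha\le D$. □

Put $\kappa=4-k+2k/r$, which has the sign of $4/k+2/r-1$. Call scale $j$ *free* if $r\ge3$ and $\tau_j^{1+k/r}\le\Lambda$.

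**Lemma 10.** *The following hold.*

(a) *$\lambda_j^{r-2}\le G(\lambda_j)\le\lambda_j^r\le\tau_j^k$.*

(b) *If $j$ is free, then $\nu_j=\tau_j^\kappa$. If $j\le J$ is not free, then $\nu_j\le C4^{j-J}\nu_J$.*

(c) *$V\tau^{4k-4}\asymp T$. Hence $\tau\ge cT^{1/(4k)}$ and $\mathfrak R(T,\Lambda)\asymp V\tau^{2k-2}\asymp\sqrt{TV}$.*

(d) *If $\kappa\ne0$, then $V\le C\max_{j\le J}\nu_j$. If $\kappa=0$, then $r\ge3$ and $V\le J+C\nu_J$.*

*Proof.* Part (a) and the first claim of (b) follow from the definitions.

For the second claim of (b), write $\nu_j=16^{j-J}\nu_J\,G(\lambda_J)/G(\lambda_j)$. If $r=1$, the ratio of the $G$'s is $1$. If $r=2$, it is at most $1+k(J-j)$, because $\lambda_J\le2^{k(J-j)/2}\lambda_j$. If $r\ge3$ and $j$ is not free, it is at most $1$, because $\lambda_i=\max\{1,\Lambda/\tau_i\}$ for all $i\ge j$.

Since $\lambda_{J+1}\ge\lambda_J/2$, we have $\nu_{J+1}\le C\nu_J$. Maximality of $J$ and the bound $V\le C\tau^4$ then give (c). Summing (b) gives (d). □

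**Lemma 11 (Two instances).** *Suppose that two instances have time-invariant observation laws $\mathcal P^0(x)$ and $\mathcal P^1(x)$, and stable points $0$ and $\bar x^1$ with $\|\bar x^1\|=\Delta$. If $\mathrm{KL}(\mathcal P^0(x)\,\|\,\mathcal P^1(x))\le\iota\|x\|^2$ on $\mathcal X$, then the regrets of any learner on them satisfy*
$$R_T^0+R_T^1\ge\tfrac14T\Delta^2\exp(-\iota R_T^0).$$

*Proof.* Let $\mathbb P^0$ and $\mathbb P^1$ be the laws of the transcript. The chain rule gives $\mathrm{KL}(\mathbb P^0\|\mathbb P^1)\le\iota R_T^0$. Since $\|x\|^2+\|x-\bar x^1\|^2\ge\Delta^2/2$ for all $x$,
$$R_T^0+R_T^1\ge\tfrac12T\Delta^2\int\min(d\mathbb P^0,d\mathbb P^1).$$
By the Bretagnolle–Huber inequality [Tsybakov, 2009, Lemma 2.6], the integral is at least $\frac12\exp(-\mathrm{KL}(\mathbb P^0\|\mathbb P^1))$. □

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The number of nonzero terms in $\Phi(z)$ is bounded uniformly in $z$, so $\Phi$ is bounded. The terms involving $\mathcal Q_t$ cancel and leave $(1-\epsilon_t)\mathbb E[\Phi(\xi+e+y)-\Phi(\xi)]$. Now use $\Phi(v+y)=g(v)+\Phi(v)$ with $v=\xi+e$. □

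*Proof of Lemma 2.* If $\|z-ly\|\le3\tau_j$, then each $\upsilon_i$ lies in a prescribed interval of length $6\tau_j/l$. This has probability at most $(6\tau_j/(lh))^r$. Since $3\tau_j\le h/2$, it also requires $lh/2\le\langle z,\mathbf a_1\rangle\le3lh$. A union bound proves the first claim with
$$B_h(z)=\sum_{l\ge1}l^{-r}\,\mathbf 1\{lh/2\le\langle z,\mathbf a_1\rangle\le3lh\}.$$
For fixed $l$ and $z$, the indicator confines $h$ to an interval whose endpoints have ratio $6$. Such an interval contains at most three elements of $\mathcal H$. Hence $\sum_{h\in\mathcal H}B_h(z)\le3\sum_ll^{-2}\le5$. □

## C Proof of Lemma 3

**Measurements.** Write $\mathbf e_i$ for standard basis vectors. Let $\mathcal S$ consist of $0$, the points $x^i=\mathbf e_i/2$, and all sums $x^i+x^{i'}$ with $i,i'\le d$. In each round, deploy a uniform element of $\mathcal S$. Put $\vartheta=1/(4\sigma+4\gamma)$, and consider the frequencies $\omega=\vartheta\mathbf e_p$ and $\omega=\vartheta(\mathbf e_p\pm\mathbf e_{p'})$ in $\mathbb R^m$. For $x\in\mathcal S$, define
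$$\widehat\Gamma(x,\omega)=\frac{|\mathcal S|}n\sum_{t\le n}\big(\mathbf 1\{x_t=x\}-\mathbf 1\{x_t=0\}\big)e^{\mathrm i\langle\omega,z_t\rangle},$$
$$\Gamma(x,\omega)=\Big(\frac1n\sum_{t\le n}(1-\epsilon_t)\Big)\,\mathbb E\big[e^{\mathrm i\langle\omega,\xi\rangle}\big]\big(e^{\mathrm i\langle\omega,Ax\rangle}-1\big).$$
The contribution of $\mathcal Q_t$ cancels in each conditional expectation. So $\widehat\Gamma-\Gamma$ is an average of bounded martingale differences. By Azuma's inequality, $\zeta=\max_{x,\omega}|\widehat\Gamma-\Gamma|$ satisfies $\Pr(\zeta>a)\le Ce^{-cna^2}$.

It suffices to construct $\widehat A\in\mathcal A$ with $\|\widehat A-A\|\le C\zeta$. Since $\mathcal A$ is bounded, we may assume that $\zeta$ is below a small constant. If a quotient below is undefined, the procedure returns any element of $\mathcal A$.

**Choice of frequencies.** Our frequencies satisfy $|\mathbb Ee^{\mathrm i\langle\omega,\xi\rangle}|\ge1/2$ and $|\langle\omega,Ax^i\rangle|\le1/4$. Hence $K(\omega)=\max_i|\widehat\Gamma(x^i,\omega)|$ satisfies
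$$c\|A^\top\omega\|-\zeta\le K(\omega)\le C\|A^\top\omega\|+\zeta.$$
Choose $p$ maximizing $K(\vartheta\mathbf e_p)$. As $\|A\|\ge s$, we get $K(\vartheta\mathbf e_p)\ge c$, and then $\|A^\top\mathbf e_p\|\ge c$. For each $p'\ne p$, choose the sign maximizing $K(\vartheta(\mathbf e_p\pm\mathbf e_{p'}))$. This maximum is also at least $c$, because $\max_\pm\|A^\top(\mathbf e_p\pm\mathbf e_{p'})\|\ge\|A^\top\mathbf e_p\|$.

**Recovery.** For each of these $m$ frequencies, let $i'$ attain $K(\omega)$. For every $i$,
$$\Gamma(x^i+x^{i'},\omega)-\Gamma(x^i,\omega)=e^{\mathrm i\langle\omega,Ax^i\rangle}\,\Gamma(x^{i'},\omega).$$
So the principal argument of $\big(\widehat\Gamma(x^i+x^{i'},\omega)-\widehat\Gamma(x^i,\omega)\big)/\widehat\Gamma(x^{i'},\omega)$ is within $C\zeta$ of $\langle\omega,Ax^i\rangle$. This gives row $p$ of $A$, and by subtraction every other row, with error $C\zeta$. Finally, take a nearest point of $\mathcal A$ in Frobenius norm, which at most doubles the Frobenius error. □

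## D Proof of Lemma 4

Every length is at most $h_0\Lambda$, so $x_t\in\mathcal X$. Also $\mathbb E\|x_t\|^2\le\sum_{j,h}\pi_{j,h}h^2/h_0^2\le1$.

**Step 1: the pieces $g_j$.** For $w\in\mathcal W$, we have $\|\nabla\ell(v+\widehat Aw;w)\|\le C(1+\|v\|)$. The cutoff $\chi_j-\chi_{j-1}$ takes values in $[0,1]$, is $C/\tau_j$-Lipschitz, and vanishes for $\|v\|\ge2\tau_j$. Hence $\|g_j\|\le C\tau_j$, and $g_j$ is $C$-Lipschitz.

Let $p_1=1$ and $p_j=\Pr(\|\xi\|\ge\tau_j/4)$ for $j\ge2$. For $j\ge2$, $g_j$ vanishes on $\|v\|\le\tau_j/2$. So outside an event of probability $p_j$, we have $g_j(\xi+e)=0$ for all $\|e\|\le1$. Summing a geometric series inside the expectation gives
$$\sum_jp_j\tau_j^k\le C(1+\mathbb E\|\xi\|^k)\le C.\tag{2}$$

**Step 2: one probe.** Fix $(j,h)$. Let $\Phi(z)=\sum_{l\ge1}g_j(z-ly)$ and $Y_{j,h}=2(2b-1)\Phi(z_t)$. The error $e=Au-y$ satisfies $\|e\|\le\delta h/h_0\le1$. Since $\|y\|\ge h$, at most $M=1+4\tau_j/h$ terms of $\Phi$ are nonzero at any point. Thus
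$$\|\Phi\|\le CM\tau_j,\qquad\|\Phi(z+e)-\Phi(z)\|\le CM\delta h.$$
Moreover, $\Phi(z)=\Phi(z+e)=0$ unless $z$ is hit at scale $j$.

For a function $a$, write $\bar a=\mathbb Ea(\xi)+\mathbb E_{z\sim\mathcal Q_t}a(z)$. Both $\xi$ and a draw from $\mathcal Q_t$ are independent of the probe. The value $\Phi(z_t)$ is one of three things: $\Phi(z)$ with $z\sim\mathcal Q_t$, or $\Phi(\xi)$, or $g_j(\xi+e)+\Phi(\xi+e)$. Hence
$$\mathbb E\|Y_{j,h}\|^2\le C\tau_j^2\big(p_j+M^2\bar a_{j,h}\big).\tag{3}$$
Apply Lemma 1 conditionally on the probe. Using $p_j\le1$ and $\bar a_{j,h}\le2$, we get
$$\big\|\mathbb EY_{j,h}-(1-\epsilon_t)\mathbb Eg_j(\xi)\big\|\le C\delta h\big(p_j+M\bar a_{j,h}\big)\le C\delta h\sqrt{p_j+M^2\bar a_{j,h}}.\tag{4}$$

**Step 3: one scale.** Define
$$U_j=\frac1{|\mathcal H_j|}\sum_{h\in\mathcal H_j}h^2\tau_j^2\big(p_j+M^2\bar a_{j,h}\big).$$
We claim that
$$U_j\le C\nu_j\ \text{ for all }j\le J,\qquad\sum_{j\le J\text{ free}}U_j/\nu_j\le C.\tag{5}$$

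On a short scale, $M\le C\tau_j$ and $G(\lambda_j)\le C$. So $U_j\le C\tau_j^4\le C\nu_j$.

On any other scale, $M\le2$ and Lemma 2 applies. If $r=2$, then $\sum_{h\in\mathcal H_j}h^2\le C\lambda_j^2\tau_j^2\le C\tau_j^{k+2}$ and $|\mathcal H_j|\ge cG(\lambda_j)$. By (2) and Lemma 2,
$$U_j\le\frac{C\tau_j^4}{|\mathcal H_j|}\Big(p_j\tau_j^k+\sum_{h\in\mathcal H_j}\bar B_h\Big)\le C\nu_j.$$
If $r\ge3$, the only length is $h_j=h_0\lambda_j\tau_j$, and
$$U_j\le C\tau_j^4\lambda_j^{2-r}\big(p_j\lambda_j^r+\bar B_{h_j}\big)\le C\nu_j\big(p_j\tau_j^k+\bar B_{h_j}\big).$$
This proves the first part of (5).

At most $C$ free scales are short. On the other free scales, the lengths $h_j=h_0\tau_j^{1+k/r}$ have consecutive ratios at least $2$. So the last display, (2) and Lemma 2 prove the second part of (5).

**Step 4: all scales.** By (3), (5) and Lemma 10(b),
$$\mathbb E\|\widetilde g\|^2=\sum_{j,h}\frac{\mathbb E\|Y_{j,h}\|^2}{|\mathcal H_j|^2\pi_{j,h}}\le C\sum_j\frac{U_j}{\rho_j}\le CV\sum_{j\text{ free}}\frac{U_j}{\nu_j}+C\sum_{j\text{ not free}}2^{J-j}\nu_j\le CV.$$
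Next, $\mathbb E\widetilde g=\sum_j|\mathcal H_j|^{-1}\sum_h\mathbb EY_{j,h}$. By (4), Jensen's inequality and (5),
$$\Big\|\mathbb E\widetilde g-(1-\epsilon_t)\sum_j\mathbb Eg_j(\xi)\Big\|\le C\delta\sum_j\frac{\sqrt{U_j}}{\tau_j}\le C\delta\sqrt V.$$
Finally, $\sum_jg_j(v)=\chi_J(v)\nabla\ell(v+\widehat Aw;w)$. Therefore
$$\Big\|\sum_j\mathbb Eg_j(\xi)-F(w)\Big\|\le\beta D\delta+C\,\mathbb E\big[\|\xi\|\mathbf 1\{\|\xi\|>\tau\}\big]\le C(\delta+\tau^{1-k}).$$
Since $V\ge\nu_1\ge c$, the lemma follows. □

## E Proof of Theorem 5

By Lemma 10(c), $n\le C\,\mathfrak R(T,\Lambda)$, and $2n\le T$ for $T\ge T_0$. Each of the first $2n$ rounds has expected regret at most $2+2D^2$. It remains to prove that $\mathbb E\|w_{n+1}-\bar x\|^2\le C\tau^{2-2k}$.

**The estimate of $A$ is accurate enough.** We first check that $nh_0^2/\bar h^2\ge c\tau$. If $r=1$, then $\bar h=h_0$ and $n\ge\tau$. If $r\ge2$, then $\bar h\le h_0\lambda_J\tau$, because $\lambda_j\tau_j$ is nondecreasing in $j$. Since $n\ge\nu_J\tau^{2k-2}$,
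$$\frac{nh_0^2}{\bar h^2}\ge\frac{\tau^{2k}}{\lambda_J^2G(\lambda_J)}\ge\frac{\tau^k}{1+k\log\tau}\ge c\tau.$$
By Lemma 3, the event $\delta>h_0/\bar h$ has probability at most $Ce^{-c\tau}\le C\tau^{2-2k}$. On that event, the squared error is at most $4D^2$.

**Gradient descent.** Condition on the first $n$ rounds, and suppose that $\delta\le h_0/\bar h$. Let $\mathsf b=C(\delta\sqrt V+\tau^{1-k})$ be the bias bound of Lemma 4. Put $\eta_i=2/(\alpha'(i+1))$ and $E_i=\mathbb E\|w_i-\bar x\|^2$. Lemmas 4 and 9 give
$$E_{i+1}\le(1-2\eta_i\alpha')E_i+2\eta_i\mathsf b\sqrt{E_i}+C\eta_i^2V\le(1-\eta_i\alpha')E_i+\frac{\eta_i\mathsf b^2}{\alpha'}+C\eta_i^2V.$$
Multiplying by $i(i+1)$ yields
$$i(i+1)E_{i+1}\le(i-1)iE_i+\frac{2i\,\mathsf b^2}{\alpha'^2}+CV.$$
Summing over $i\le n$ gives $E_{n+1}\le C(\delta^2V+\tau^{2-2k}+V/n)$. Lemma 3 gives $\mathbb E\delta^2\le C/n$, and $V/n\le\tau^{2-2k}$ by the choice of $n$. □

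## F Proof of Theorem 6

All distributions below are supported on the range of $A$, which we identify isometrically with $\mathbb R^r$. We build two instances that produce the same data at $x=0$, the stable point of the first. We then bound the information revealed by every other model.

**Step 1: a pair of instances.** Fix a smooth even probability density $\phi$ with compact support in $\{v:1<\|v\|<2,\ v_1\ne0\}$. Let
$$\phi_j(v)=\tau_j^{-r}\phi(v/\tau_j),\qquad o_j(v)=\operatorname{sign}(v_1)\,\phi_j(v).$$
The functions $o_j$ are smooth and odd, and they have disjoint supports. Also $\int v\,o_j(v)\,dv=\tau_j\mathbf m$ for a fixed vector $\mathbf m\ne0$. Let $\varphi$ be a centered Gaussian density whose $k$-th absolute moment is at most $\sigma^k/2$.

Take a set $\mathcal J\subseteq\{1,\dots,J\}$ of size $N\ge1$. Take also a radial, radially nonincreasing probability density $q$ such that
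$$q(z)\ge c\,\tau_j^{-r-k}/N\qquad\text{whenever }j\in\mathcal J\text{ and }\|z\|\le2\tau_j.\tag{6}$$
Both are specified in Steps 3 and 4. For $j\in\mathcal J$, put
$$\mu_j=\frac{c_0\tau_j^{-k}}N,\qquad\theta_j=\frac{c_1\tau^{1-k}}{N\tau_j}\le\frac{c_1\tau_j^{-k}}N,\qquad o=\sum_{j\in\mathcal J}\theta_jo_j.$$
The base densities and the corruption densities are
$$\mathcal D^0=\Big(1-\sum_j\mu_j\Big)\varphi+\sum_j\mu_j\phi_j,\qquad\mathcal D^1=\mathcal D^0+o,$$
$$\mathcal Q^0=q,\qquad\mathcal Q^1=q-\frac{1-\epsilon}\epsilon\,o.$$
Choose $c_0$ so small that $\sum_j\mu_j\le1/2$ and $\mathcal D^0$ satisfies Assumption 2. By (6), we can choose $c_1$ so small that $\theta_j\le\mu_j/2$ and $\mathcal Q^1\ge q/2$. Then all four functions are probability densities. As $o$ is odd, $\mathcal D^1$ has the same $k$-th moment as $\mathcal D^0$.

The stable points are $0$ and $c_1\tau^{1-k}(I-A)^{-1}\mathbf m$. The latter lies in the unit ball for small $c_1$, and its norm is $\Delta\asymp\tau^{1-k}$.

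**Step 2: information in one deployment.** Let $y=Ax$ and $h=\|y\|$, so that $h\le\|x\|\le\Lambda$. The observed densities satisfy
$$\mathcal P^1(x)-\mathcal P^0(x)=(1-\epsilon)\big(o(\cdot-y)-o\big),\qquad\mathcal P^1(x)\ge c\Big(q+\sum_j\mu_j\phi_j(\cdot-y)\Big).$$
Bound KL by $\chi^2$ and use Minkowski's inequality. This gives
$$\mathrm{KL}\big(\mathcal P^0(x)\,\|\,\mathcal P^1(x)\big)\le C\Big(\sum_{j\in\mathcal J}\sqrt{I_j}\Big)^2,\qquad I_j=\theta_j^2\int\frac{(o_j(z-y)-o_j(z))^2}{q(z)+\mu_j\phi_j(z-y)}\,dz.\tag{7}$$

We bound $I_j$ in two ways. The numerator is supported in the ball of radius $h+2\tau_j$. By smoothness and scaling, its integral is at most $C\tau_j^{-r}\min\{1,h/\tau_j\}^2$. Writing $q$ as a function of the radius, we get
$$I_j\le\frac{C\theta_j^2\tau_j^{-r}\min\{1,h/\tau_j\}^2}{q(h+2\tau_j)}.\tag{8}$$
Alternatively, bound the numerator by $2\phi_j(z-y)^2+2\phi_j(z)^2$ and use (6):
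$$I_j\le\frac{2\theta_j^2}{\mu_j}+2\theta_j^2\int\frac{\phi_j^2}q\le C\theta_j^2N\tau_j^k.\tag{9}$$

**Step 3: a single scale.** Fix $j\le J$. Let $\mathcal J=\{j\}$, $H=\lambda_j\tau_j$ and
$$q(z)=Z^{-1}(\tau_j+\|z\|)^{-2}\,\mathbf 1\{\|z\|\le3H\}.$$
Polar coordinates give $Z\le C\tau_j^{r-2}G(\lambda_j)$. Condition (6) then follows from Lemma 10(a).

If $h\le H$, then (8) gives
$$I_j\le C\theta_j^2\tau_j^{-r}Zh^2\le C\theta_j^2\tau_j^{-2}G(\lambda_j)h^2.$$
If $h>H$, then $H<\Lambda$, which forces $\lambda_j=\tau_j^{k/r}$. Now (9) and Lemma 10(a) give the same bound:
$$I_j\le C\theta_j^2\lambda_j^r\,\frac{h^2}{H^2}\le C\theta_j^2\tau_j^{-2}G(\lambda_j)h^2.$$
Since $\theta_j\tau_j\asymp\Delta$, this pair satisfies the hypothesis of Lemma 11 with $\iota=C\Delta^2/\nu_j$.

**Step 4: all scales, when $\kappa=0$.** Let $\mathcal J=\{1,\dots,J\}$, $H_j=\tau_j^{1+k/r}$ and
$$q(z)=Z^{-1}(1+\|z\|)^{-r}\,\mathbf 1\{\|z\|\le3H_J\}.$$
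Then $Z\le CJ$, so (6) holds. We have $\theta_j^2J\asymp\Delta^2/(J\tau_j^2)$. The condition $\kappa=0$ gives $H_j^{r-2}=\tau_j^{r+2}$ and $H_j^2=\tau_j^{k-2}$.

If $h\le H_j$, then (8) gives
$$I_j\le C\theta_j^2J\Big[\Big(\frac h{\tau_j}\Big)^2+\Big(\frac h{\tau_j}\Big)^r\Big]\le\frac{C\Delta^2h^2}J\Big[\tau_j^{-4}+\Big(\frac h{H_j}\Big)^{r-2}\Big].$$
If $h>H_j$, then (9) gives
$$I_j\le\frac{C\Delta^2h^2}J\Big(\frac{H_j}h\Big)^2.$$
As $r\ge3$, the square roots of these bounds are summed by convergent geometric series. So $\sum_j\sqrt{I_j}\le C\Delta h/\sqrt J$. By (7), this pair satisfies the hypothesis of Lemma 11 with $\iota=C\Delta^2/J$.

**Step 5: conclusion.** By Lemma 10(d), one of the pairs above has $\iota\le C\Delta^2/V$. By Lemma 11, either
$$R_T^0\ge1/\iota\ge cV\tau^{2k-2},\qquad\text{or}\qquad R_T^0+R_T^1\ge\frac{T\Delta^2}{4e}\ge cT\tau^{2-2k}.$$
Both bounds are of order $\mathfrak R(T,\Lambda)$, by Lemma 10(c). □

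## G Proofs of Corollary 7 and Proposition 8

*Proof of Corollary 7.* If $\Lambda\le T^{1/(4k)}$, then Lemma 10(c) gives $\lambda_J\le C$, so $V\asymp\tau^4$. If $\Lambda=\infty$, then in the last five rows of Table 1, $V$ has the respective orders
$$\tau^4,\qquad\tau^4/\log\tau,\qquad\tau^\kappa,\qquad\log\tau,\qquad1.$$
Solving $V\tau^{4k-4}\asymp T$ and substituting into (1) gives the table.

For $r\ge3$ and any $\Lambda$, we have $\nu_j=\max\{\tau_j^\kappa,\min\{\tau_j^4,\tau_j^{r+2}\Lambda^{2-r}\}\}$. Hence
$$V\asymp\max\Big\{\sum_{j\le J}\tau_j^\kappa,\ \min\{\tau^4,\tau^{r+2}\Lambda^{2-r}\}\Big\}.$$
Let $\tau_\infty$ be the value of $\tau$ when $\Lambda=\infty$. Solving for $\tau$ gives
$$\tau\asymp\min\Big\{\tau_\infty,\ \max\big\{T^{1/(4k)},\,(T\Lambda^{r-2})^{1/(4k+r-2)}\big\}\Big\},$$
which is the stated formula.

Since $T^{1/(4k)}=o(\tau_\infty)$ for $r\ge3$, the unconstrained rate is attained if and only if $T\Lambda^{r-2}=\Omega(\tau_\infty^{4k+r-2})$. It remains to substitute $\tau_\infty\asymp T^{r/(k(3r+2))}$ for $\kappa>0$, and $\tau_\infty\asymp T^{1/(4k-4)}$ for $\kappa<0$. □

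*Proof of Proposition 8.* Fix a nondegenerate Gaussian $\mathcal N$ with $k$-th absolute moment at most $\sigma^k$ and with mean $\mathbf m$, where $0<\|\mathbf m\|\le1-\gamma$. Let $\epsilon'=\min\{\epsilon,1/2\}/S$ and $a=-\epsilon'\mathbf m/(1-\epsilon')$.

Instance 0 is uncorrupted. Its base variable equals $a$ with probability $1-\epsilon'$ and is drawn from $\mathcal N$ otherwise, so its stable point is $0$. Instance 1 has $\xi\equiv a$ and $(\epsilon_t,\mathcal Q_t)\equiv(\epsilon',\mathcal N)$. Its stable point has norm $\Delta\in[c\epsilon',1]$.

By joint convexity, $\mathrm{KL}(\mathcal P^0(x)\|\mathcal P^1(x))$ is at most $\epsilon'$ times the divergence between the translate of $\mathcal N$ by $Ax$ and $\mathcal N$ itself. This is at most $C\epsilon'\|x\|^2$. Since $\epsilon'R_T^0\le1$, Lemma 11 gives $S+R_T^1\ge cT/S^2$.

Finally, suppose that $A=0$, or that $\mathcal Q_t$ may be the translate of $\mathcal N$ by $Ax_t$. Then the two instances generate identical data. Taking $\epsilon'=\min\{\epsilon,1/2\}$ and $\iota=0$ in Lemma 11 gives linear regret. □
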